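# The Price of Dependent Samples in Sampled Negative Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

SSNM accelerates SAGA by drawing two independent indices per iteration, one for the gradient and one for the table of points. We ask how its complexity depends on the joint law of these indices. Independence turns out to be necessary: every dependent law raises the exponent of the condition number $\kappa$ from $1/2$ to exactly $2/3$, however the two parameters are tuned. When one index serves both purposes, the number of iterations per digit of accuracy is $\Theta(n+\sqrt{n\kappa})$ on quadratics, $\Theta(n+n^{3/7}\kappa^{4/7})$ with an $\ell_2$-regularizer (for $\kappa\le n^3$), and $\Theta(n+n^{1/3}\kappa^{2/3})$ in general. On quadratics, the optimal rate survives if and only if the indices are exchangeable.

## 1 Introduction

We study the finite-sum problem
$$\min_x\ \frac1n\sum_{j=1}^n f_j(x)+h(x),\tag{1}$$
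with convex $L$-smooth components, a $\mu$-strongly convex regularizer, and $\kappa=L/\mu$. SAGA [2] solves it with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Zhou's SSNM [1] brings the negative momentum of Katyusha [3] to SAGA and needs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$. This order is optimal for the randomized incremental methods of [4].

SSNM evaluates a gradient at an index $i_k$, takes a step, and mixes the result into table entry $I_k$. The proof in [1] uses the independence of $i_k$ and $I_k$. One experiment there finds that $I_k=i_k$ is slower, and suggests accumulated variance as the cause. Driggs et al. [5] list the extra gradient evaluation as a drawback. RGEM [6] and the SAGA variant of Zhou, So and Cheng [7] reach the optimal order with one index, but through different recursions. We know of no convergence guarantee or counterexample for SSNM with dependent indices.

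We treat the joint law of $(i_k,I_k)$ as a parameter of the method and ask: *how much dependence can sampled negative momentum tolerate?* Table 1 gives the answer.

**Table 1.** Exponent of $\kappa$ under the best tuning. The first row is from [1]. Bold entries are proved here, with matching upper and lower bounds.

| Law of $(i_k,I_k)$ | Quadratic $f_j$ and $h$ | $\ell_2$-regularizer | General |
|---|---|---|---|
| Independent | 1/2 | 1/2 | 1/2 |
| $I_k=i_k$ | **1/2** | **4/7** (for $\kappa\le n^3$) | **2/3** |
| Any dependent exchangeable law | **1/2** | open | **2/3** |
| Any non-exchangeable law | **2/3** | open | **2/3** |

The closest negative results concern other methods. The heavy ball accelerates on quadratics but not in general [8, 9], and classical momentum can fail with stochastic gradients [10, 11]. Here each index keeps its uniform law, and the gradient estimator keeps its mean and variance. The loss comes from the dependence alone.

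This paper makes three contributions.

- We bound the complexity for every joint law, from above and below, by two classical measures of dependence.
- We find the exact order of single-sample SSNM on three problem classes. With the parameters of [1], it can diverge exponentially in $\mathbb R^4$.
- We show that on quadratics the dividing line is exchangeability. Testing $I_k=i_k$ on quadratics therefore cannot reveal its slowdown.

## 2 Preliminaries

The Euclidean norm is $|\cdot|$. A *table* $a=(a_1,\dots,a_n)$ has mean $\bar a$. For tables we put $\langle a,b\rangle=\frac1n\sum_j\langle a_j,b_j\rangle$ and $\|a\|^2=\langle a,a\rangle$. A single vector is identified with a constant table.

A superscript $+$ marks the next iteration, and $\mathbb E_k$ conditions on the past. The symbols $\lesssim$, $\asymp$ and $C$ refer to absolute constants. We take $n\ge2$ and rescale so that $L=1$.

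**Assumption 1.** Each $f_j$ is convex and $1$-smooth. The function $h$ is proper, closed and $\mu$-strongly convex, with $\mu=1/\kappa$.

We call this class *gen*. Its subclass *ridge* has $h=\frac\mu2|x|^2$, and its subclass *quad* has quadratic $f_j$ and $h$. We use the standard inequalities for smooth convex functions [12, Theorem 2.1.5] freely.

## 3 SSNM with Coupled Samples

Let $\pi$ be a law on $\{1,\dots,n\}^2$ with uniform marginals.

> **Algorithm 1.** Choose $\eta>0$, $\tau\in(0,1)$ and $x_0$, and set every $\phi_j=x_0$. Write $y_j=\tau x+(1-\tau)\phi_j$. Repeat:
>
> 1. Draw $(i,I)\sim\pi$, independently of the past.
> 2. Set $x^+=\operatorname{prox}_{\eta h}\big(x-\eta\big[\nabla f_i(y_i)-\nabla f_i(\phi_i)+\frac1n\sum_j\nabla f_j(\phi_j)\big]\big)$.
> 3. Set $\phi_I^+=\tau x^++(1-\tau)\phi_I$ and keep the other entries.

The product law gives SSNM. Three remarks fix our terminology.

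- *Dependence.* Put $Q_{ij}=n\pi_{ij}-1/n$. Its rows and columns sum to zero, and
$$\mathbb E\langle a_i,b_I\rangle=\langle\bar a,\bar b\rangle+\langle a,Qb\rangle .$$
The spectral norm $\rho\le1$ of $Q$ is the maximal correlation of the indices. The number $\alpha=\max_{a,b\in[-1,1]^n}\langle a,Qb\rangle\le\rho$ is four times their strong mixing coefficient. Both vanish exactly under independence. The indices are *exchangeable* if $Q=Q^\top$.

- *Parameters.* Put $\gamma=\eta\tau$, $\beta=(1+\eta\mu)^{-1}$ and $\tau'=n(1-\beta)$. Then
$$\beta\gamma=\tau\tau'\kappa/n.\tag{2}$$
The tuning in [1] has $\tau'=\tau$. Our lower bounds do not assume this.

- *Complexity.* Let $R$ be the supremum of $\limsup_k(\mathbb E|x_k-x^\star|^2)^{1/k}$ over all starting points and all problems in a class. Define $T=\inf_{\eta,\tau}1/\log(1/R)$, where the ratio is $\infty$ if $R\ge1$. The best tuning then needs about $T\log(1/\epsilon)$ iterations as $\epsilon\to0$.

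## 4 Theory

Translate $x^\star$ to $0$, and move the affine part of each $f_j$ at $0$ into $h$. This preserves the algorithm and the three classes. We may therefore assume that $0$ minimizes $h$ and every $f_j$, with value $0$. Define
$$g_j=\nabla f_j(\phi_j),\quad G_j=\nabla f_j(y_j),\quad \Delta=G-g,\quad w=\tau x .$$
Let $d_i$ be the value of $w^+-w$ when the first index is $i$, so that $\phi_I^+=y_I+d_i$. Put
$$D=\frac1n\sum_jf_j(\phi_j),\qquad E=nD+\frac{|w|^2}{2\beta\gamma},\qquad S=\frac{\|\Delta\|^2}8+\frac{\|d\|^2}{4\gamma}.$$
Note that $\|g\|^2\le2D$. The first lemma repeats the argument of [1], keeping the one term that independence removes.

**Lemma 1 (Energy bound).** If $\tau=\tau'\le\frac12$ and $\gamma\le\frac1{34}$, then
$$\mathbb E_kE^+\le(1-\tau/n)E-S+\langle d,Qg\rangle .$$

*Proof.* Let $D_y=\frac1n\sum_jf_j(y_j)$. Smoothness gives
$$n(\mathbb E_kD^+-D)\le D_y-D+\langle\bar d,\bar G\rangle+\langle d,QG\rangle+\tfrac12\|d\|^2 .$$
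The gradient estimator is $\bar G+\Delta_i-\bar\Delta$. The optimality condition of the proximal step and strong convexity give
$$\frac{\mathbb E_k|w^+|^2}{2\beta\gamma}\le\frac{|w|^2-\|d\|^2}{2\gamma}-\langle\bar G,w+\bar d\rangle+\|\Delta\|\|d\| .$$
Since $w=(1-\tau)(y_j-\phi_j)+\tau y_j$, convexity and smoothness give
$$\langle\bar G,w\rangle\ge D_y-(1-\tau)D+\tfrac{1-\tau}2\|\Delta\|^2 .$$
Combine the three bounds, using $\beta=1-\tau/n$, $\langle d,Q\Delta\rangle\le\|d\|\|\Delta\|$ and $2\|\Delta\|\|d\|\le\frac18\|\Delta\|^2+8\|d\|^2$. ∎

The main results determine the cost of the extra term.

**Theorem 1 (General problems).** For all $n$, $\kappa$ and $\pi$,
$$n+\sqrt{n\kappa}+n^{1/3}(\alpha\kappa)^{2/3}\ \lesssim\ T_{\rm gen}\ \lesssim\ n+\sqrt{n\kappa}+n^{1/3}(\rho\kappa)^{2/3}.$$

For example, let $I=i$ with probability $p$, and draw $I$ afresh otherwise. Then $\frac89p\le\alpha\le\rho=p$, so the bounds match. For $\kappa\ge n$, the optimal order is retained exactly when $p\lesssim(n/\kappa)^{1/4}$.

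**Theorem 2 ($\ell_2$-regularizer).** If $I=i$ and $\kappa\le n^3$, then $T_{\rm ridge}\asymp n+n^{3/7}\kappa^{4/7}$.

**Theorem 3 (Quadratics).** If $\pi$ is exchangeable, then $T_{\rm quad}\asymp n+\sqrt{n\kappa}$. Otherwise $T_{\rm quad}=\Theta(\kappa^{2/3})$ as $\kappa\to\infty$, with constants depending on $\pi$.

**Corollary 1.** Take $I=i$ and the parameters of [1], namely $\eta=(3\mu n)^{-1/2}$ and $\tau=\tau'$. If $\kappa\ge Cn$, some problem in $\mathbb R^4$ satisfying Assumption 1 has $\limsup_k(\mathbb E|x_k-x^\star|^2)^{1/k}>1$. If also $n\ge C$, one can take $h=\frac\mu2|x|^2$.

### 4.1 Proofs of the upper bounds

We choose $\eta$ so that $\tau'=\tau\le\frac12$. By (2), $E=n(D+\frac\mu2|x|^2)$ and $\tau^2\kappa/n\le\gamma\le2\tau^2\kappa/n$.

**Theorem 1.** The proximal map is nonexpansive, so $\|d-\bar d\|\le\gamma\|\Delta\|$. Hence
$$\langle d,Qg\rangle\le\rho\gamma\|\Delta\|\sqrt{2D}\le S+4\rho^2\gamma^2D .$$
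Take $\tau=\frac19\min\{1,(n/\kappa)^{1/2},(n/(\rho\kappa))^{2/3}\}$. Then $\gamma\le\frac1{34}$ and $8\rho^2\gamma^2\le\tau$, and Lemma 1 yields
$$\mathbb E|x_k|^2\le(1+\kappa)\Big(1-\frac\tau{2n}\Big)^k|x_0|^2 .$$

The other two bounds add correction terms to $E$, in the manner of perturbed Lyapunov functions [13].

**Theorem 3.** The non-exchangeable case follows from Theorem 1, so let $Q=Q^\top$. Let $H$ be the block-diagonal operator with blocks $\nabla^2f_j$. Put
$$M=\gamma Q\otimes(\mathrm{Id}+\eta\nabla^2h)^{-1},\qquad K=M(\mathrm{Id}-HM)^{-1}=M+MHM+\cdots .$$
The operator $K$ is symmetric, with norm at most $2\gamma$. The updates give
$$Qd=-M\Delta,\qquad n\,\mathbb E_k(g^+-g)=(\mathrm{Id}-HM)\Delta+H\bar d .$$
For $U=\frac n2\langle g,Kg\rangle-\langle Kg,Hw\rangle$, it follows that
$$\mathbb E_kU^+-U+\langle d,Qg\rangle=\mathbb E_k\big\langle K(g^+-g),\ \tfrac n2(g^+-g)-Hw^+\big\rangle .$$
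We have $\mathbb E_k\|g^+-g\|^2\lesssim S/n$ and $Hw^+=\Delta+\tau g+Hd_i$. So the right side is at most $C\gamma(S+\tau D)$. Also $|U|\lesssim\gamma E$.

Take $\tau$ to be a small constant times $\min\{1,\sqrt{n/\kappa}\}$. By Lemma 1, $E+U$ then contracts in expectation by the factor $1-\tau/(4n)$.

**Theorem 2.** Let $\delta$ be a small absolute constant. If $\kappa\le n$, or if $n$ is bounded, Theorem 1 already gives $O(n)$. Otherwise take $\tau=\delta(n/\kappa)^{4/7}$. Since $\kappa\le n^3$, for large $n$ we have
$$\gamma\le\delta,\qquad\gamma^4\le\delta^2\tau,\qquad n\gamma^3\ge1 .$$
In this setting
$$d_i=\bar d-\beta\gamma(\Delta_i-\bar\Delta),\qquad\bar d=-(1-\beta)w-\beta\gamma\bar G .$$
Put $e_{ij}=\nabla f_j(y_j+d_i)-G_j$, $\bar e_i=\frac1n\sum_je_{ij}$ and $\mathcal E=n^{-2}\sum_{ij}|e_{ij}|^2$. The refreshed gradient changes by $\Delta_i+e_{ii}$, and $|e_{jj}|\le|e_{ij}|+\gamma|\Delta_i-\Delta_j|$. Thus $U=\frac{n\beta\gamma}2\langle g,Qg\rangle\ge0$ satisfies
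$$\begin{aligned}\mathbb E_kU^+-U+\langle d,Qg\rangle&\le C\gamma\sqrt D\,(\sqrt{\mathcal E}+\gamma\sqrt S)+C\gamma S\\&\le C_1\delta\,(\tau D+S+\mathcal E/\gamma^2).\end{aligned}\tag{3}$$

To control $\mathcal E$, observe that
$$\bar d^+-\bar d=-(1-\beta)d_i-\beta\gamma(\bar e_i+\Delta_i^+/n).$$
Cocoercivity gives $\mathbb E_k\langle\bar d,\bar e_i\rangle\ge\mathcal E-\gamma\|\Delta\|\sqrt{\mathcal E}$. Expand $|\bar d^+|^2$, and use $|\Delta_i^+|^2\le n\|\Delta^+\|^2$, $\|d\|^2\le4\gamma S$ and $1-\beta\le1/n\le\gamma^3$. The result is
$$\mathbb E_k|\bar d^+|^2-|\bar d|^2\le-\gamma\mathcal E+C_2\gamma^3\big(S+\mathbb E_k\|\Delta^+\|^2\big).\tag{4}$$

Define $\hat E=E+U+C_1\delta\big(\gamma^{-3}|\bar d|^2-C_2\|\Delta\|^2\big)$. Lemma 1, (3) and (4) give
$$\mathbb E_k\hat E^+\le\hat E-\frac\tau{2n}E-\frac S2 .$$
Since $|G_j|\le\sqrt{2f_j(\phi_j)}+|w|$, we have $\|\Delta\|^2\lesssim E$. Hence $E/2\le\hat E\le2E+nS$, and $\hat E$ contracts in expectation by the factor $1-\tau/(4n)$. ∎

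### 4.2 Proofs of the lower bounds

Let $\tau_{\min}$ and $\tau_{\max}$ be the smaller and the larger of $\tau$ and $\tau'$.

**Lemma 2.** In each class, $\sqrt R\ge1-\tau_{\min}/n$. Moreover, $R<1$ requires $\beta\gamma<3$.

*Proof.* Take $f_j=\frac t2x^2$ with $0<t\le1$, $h=\frac\mu2x^2$ and $x_0=1$. The expectations of $x$ and $\bar\phi$ obey
$$x^+=\beta(1-\gamma t)x-\beta\eta t(1-\tau)\bar\phi,\qquad\bar\phi^+=(1-\tau/n)\bar\phi+\tau x^+/n .$$
The initial vector $(1,1)$ is not an eigenvector, and $\bar\phi$ has a nonzero coefficient in $x^+$. So $\limsup_k|\mathbb Ex_k|^{1/k}$ equals the spectral radius.

As $t\to0$, the eigenvalues tend to $1-\tau'/n$ and $1-\tau/n$. At $t=1$, the determinant $\beta(1-\gamma)(1-\tau/n)$ has modulus at least $1$ if $\beta\gamma\ge3$. ∎

The next two propositions supply the hard instances. In both, $\delta$ is a small absolute constant, and $c$ is any number with $0<c\le\min\{\gamma/2,\delta^2\}$.

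**Proposition 1.** Put $\nu=\delta^3\alpha c$. If $\tau_{\max}\le\nu^2$, then $R>1$ on *gen*. For non-exchangeable $\pi$ the same holds on *quad*, with $\delta$ depending on $\pi$.

**Proposition 2.** Let $I=i$ and put $\nu=\delta^5c^2/32$. If $\tau_{\max}\le\nu^2$ and $nc^3\ge\delta^{-4}$, then $R>1$ on *ridge*.

*Deduction of the lower bounds.* Suppose $R<1$. By Lemma 2 and (2), $1/\log(1/R)\ge n/(4\tau_{\min})$ and $\tau_{\min}^2<3n/\kappa$. This gives $T\gtrsim n+\sqrt{n\kappa}$ in every class.

Now take $c=\delta^2\beta\gamma/3\asymp\tau\tau'\kappa/n$. Proposition 1 forces $\tau_{\max}\gtrsim\alpha^2c^2$, and hence $\tau_{\min}^3\lesssim(n/(\alpha\kappa))^2$. This proves Theorems 1 and 3.

For $n\le\kappa\le n^3$, Proposition 2 forces either $\tau_{\max}\gtrsim c^4$ or $c\lesssim n^{-1/3}\le(n/\kappa)^{1/7}$. Each alternative gives $\tau_{\min}\lesssim(n/\kappa)^{4/7}$, which proves Theorem 2.

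In Corollary 1 we have $\gamma=\beta/3$ and $\tau\le\sqrt{n/\kappa}$, so the propositions apply with $c=\delta^2$. ∎

Both propositions are proved in a discounted norm. For $0<\lambda\le1/n$ and a process $X$ with deterministic $X_0$, put
$$[X]^2=\sum_{k\ge0}\frac{\lambda\,\mathbb E|X_k|^2}{(1+\lambda)^{k+1}},\qquad\text{so that}\qquad[X^+]^2=(1+\lambda)[X]^2-\lambda|X_0|^2.\tag{5}$$

**Lemma 3.** Let all processes below be complex and of finite norm. Suppose that $Z,A,V,e$ are determined by the past and that $\mathbb E_km=0$. Write $\iota=\sqrt{-1}$.

(a) Let $Z^+=\Lambda Z+e+m$ with $|\Lambda|\le1$, and put $\lambda'=\lambda+1-|\Lambda|^2$. Then
$$[Z]\lesssim\sqrt{\lambda/\lambda'}\,|Z_0|+[e]/\lambda'+[m]/\sqrt{\lambda'} .$$

(b) Let $|Z^+|\le|Z|+\mathbf 1_{I=j}|X|$, where $[X]\le b$ for each fixed value of the current index $i$. Then $[Z]\lesssim|Z_0|+b/(n\lambda)$.

(c) Let $|\xi|\le\frac12$, $s=|\operatorname{Im}\xi|$, $0<\omega\le s/2$ and $\lambda=\omega s/3$. Suppose that $|V_0|\le|A_0|/2$ and
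$$A^+=A+\omega(1+\xi)V+e_1+m_1,\qquad V^+=V-\omega A+e_2+m_2 .$$
Then $|A_0|+[A]+[V]\lesssim[e]/\lambda+[m]/\sqrt\lambda$.

*Proof.* For (a), combine (5) with $[Z^+]^2=[\Lambda Z+e]^2+[m]^2$. For (b), identity (5) gives $\lambda[Z]^2\le\lambda|Z_0|^2+(2b[Z]+b^2)/n$.

For (c), let $\zeta=\sqrt{1+\xi}$, so that $|\operatorname{Im}\zeta|\ge0.4s$. The processes $A\pm\iota\zeta V$ have multipliers $\Lambda_\pm=1\mp\iota\omega\zeta$, and both start at modulus $\asymp|A_0|$. We have
$$|\Lambda_\pm|^2=1\pm2\omega\operatorname{Im}\zeta+\omega^2|\zeta|^2 .$$
One of these numbers is at least $1+2\lambda$, and the other is at most $1$. For the process $Z$ with the larger multiplier, (5) gives $\lambda([Z]^2+|Z_0|^2)\lesssim[Z][e]$. This bounds $[Z]$ and $|A_0|$. Apply (a) to the other process. ∎

**Common setup.** We work in $\mathbb C^2=\mathbb R^4$ and denote conjugation by $^*$. Take
$$f_j(z,q)=(c/\gamma)\,\psi_j(\varepsilon z,q),$$
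where $\varepsilon\le1$ and $\psi_j$ is convex and $2$-smooth. Then $f_j$ is $1$-smooth. The minimizer will be $0$. Write
$$\phi_j=(p_j/\varepsilon,q_j),\quad\tau x=(v/\varepsilon,u),\quad(a_j,b_j)=\nabla\psi_j(p_j,q_j),\quad V=v/\nu .$$
Start from $x_0=(1/\varepsilon,0)$, so that initially $p_j=1$, $q_j=u=0$ and $|V|\le\nu$.

Each construction specifies a number $\xi$. We then set $s=|\operatorname{Im}\xi|$, $\omega=\nu/n$ and $\lambda=\omega s/3$. By hypothesis, $\tau/n$ and $1-\beta$ are at most $\omega\nu$.

It suffices to prove $[x]=\infty$, since this gives $R\ge1+\lambda$. Suppose instead that $[x]<\infty$. Convexity gives $\mathbb E|\phi_j^k|^2\le\sum_{l\le k}\mathbb E|x_l|^2$, so all norms below are finite. We will define a sum of norms $\mathcal N\ge1$ and show that $\mathcal N\lesssim\delta\mathcal N$, with constants independent of $\delta$. This is impossible for small $\delta$.

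In these two proofs, $X=O(b)$ means $[X]\lesssim b\mathcal N$. If $X$ depends on the current index $i$, the bound holds for each fixed value of $i$ under discussion.

### 4.3 Proof of Proposition 1

**The instance.** Define
$$J(v,u)=\frac r2\,\frac{\operatorname{Re}(\iota v^2u^{*2})}{|v|^2+|u|^2},\qquad r\in\{0,r_0\}.$$
This function is homogeneous of degree two and smooth away from $0$. Fix an absolute $r_0>0$ so that $\nabla J$ is $\frac1{100}$-Lipschitz. Since $\nabla_uJ(v,0)=0$, we have $|\nabla_uJ|\le|u|/100$. Homogeneity also gives, in operator norm,
$$|\nabla^2J(X)-\nabla^2J(X')|\lesssim|X-X'|/|X'| .\tag{6}$$

Next we choose $r$ and $\sigma\in\mathbb C^n$, with mean zero and $|\sigma_j|\le1$, so that
$$\xi=-\beta c\,(\tfrac14+\iota r)\,\mathbb E[\sigma_i\sigma_I^*]\qquad\text{satisfies}\qquad s\asymp\alpha c .$$
Let $t',t''\in[-1,1]^n$ attain $\alpha=\langle t',Qt''\rangle$. We take $\sigma=(t-\bar t)/4$, with $t$ chosen as follows.

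- If the symmetric part of $Q$ contributes at least $\alpha/2$, then one of the tables $t=(t'\pm t'')/2$ has $|\langle t,Qt\rangle|\ge\alpha/4$. Use this $t$ and $r=r_0$.
- Otherwise the antisymmetric part contributes at least $\alpha/2$. Use $t=t'+\iota t''$ and $r=0$.

For non-exchangeable $\pi$, the second choice is always available with suitable $t',t''$, if constants may depend on $\pi$. It makes the instance below quadratic.

Put $\theta=\sqrt c/\delta\le1$ and $\varepsilon^2=\omega\nu/c$, and define
$$\psi_j(p,q)=\tfrac12(|p|^2+|q|^2)+\operatorname{Re}(\sigma_jpq^*),$$
$$\Theta(z,q)=\beta\Big(\tfrac12|z|^2-\tfrac38|\theta\varepsilon z|^2+\tfrac18|q|^2+J(\theta\varepsilon z,q)\Big).$$
The function $\Theta$ is strongly convex and $\beta$-smooth. Following Moreau [14], let $\eta h+\frac12|\cdot|^2$ be its Fenchel conjugate. Then $h$ is $\mu$-strongly convex and $\operatorname{prox}_{\eta h}=\nabla\Theta$.

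With $A=\bar a$ and $Y=c\bar b$, one iteration reads
$$\begin{gathered}\hat v=v-\omega\nu(A+v+\sigma_i^*u-\tau a_i),\qquad\hat u=u-Y-c(u+\sigma_iv-\tau b_i),\\|v^+-\beta\hat v|\le\theta\varepsilon^2(\theta|\hat v|+|\hat u|),\qquad u^+=\beta\big(\tfrac14\hat u+\nabla_uJ(\theta\hat v,\hat u)\big),\\a_I^+=(1-\tau)a_I+v^++\sigma_I^*u^+,\qquad b_I^+=(1-\tau)b_I+u^++\sigma_Iv^+ .\end{gathered}$$
Let
$$\mathcal N=1+[A]+[V]+\frac{[u]+[Y]}{\theta\nu}+\delta s\max_j\big([a_j]+[b_j]\big).$$

**Step 1: the velocity and the table.** By the definition of $\mathcal N$, the terms $\tau a_j$ and $\tau b_j$ are $O(\delta^2\nu)$, while $\hat u$ and $u^+$ are $O(\theta\nu)$. Also $\theta^2\varepsilon^2=\omega\nu/\delta^2\lesssim\delta\lambda$. Hence
$$V^+=V-\omega A+O(\delta\lambda).\tag{7}$$
In particular, $v^+-v=O(\omega\nu)$. Lemma 3(b) now gives $a_j,b_j=O(1/s)$, so the last term of $\mathcal N$ is $\lesssim\delta\mathcal N$.

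**Step 2: the second coordinate stays small.** We have
$$u^+=\beta\big(\tfrac14(u-Y)+e\big)+O(c\nu),\qquad|e|\le|u-Y|/100 .$$
Since $u_0=0$, (5) gives $[u]\le[u^+]$. Therefore $[u]\le0.36[Y]+Cc\nu\mathcal N$.

Next, $Y^+-Y=O(c\nu/n)$. Because $\sigma$ has mean zero,
$$\mathbb E_kY^+=(1-\tau/n)Y+\tfrac cn\big(\mathbb E_ku^++O(\omega\nu)\big).$$
Since $Y_0=0$, these facts give
$$0\le[Y^+]^2-[Y]^2\le\frac{2c}n\Big(-\frac{[Y]^2}{10}+Cc\nu\mathcal N[Y]\Big)+\frac{Cc^2\nu^2\mathcal N^2}{n^2}.$$
Thus $u$ and $Y$ are $O(\sqrt c\,\nu)=O(\delta\theta\nu)$.

**Step 3: the effect of dependence.** Steps 1 and 2 give
$$(\theta\hat v,\hat u)=(\theta v,\ u-Y-c\sigma_iv)+O(\delta c\nu).$$
At the point $(\theta v,0)$, the derivative of $\nabla_uJ$ in the direction $(0,\sigma_iv)$ is $\iota r\sigma_iv$. This uses that $\sigma$ is real whenever $r\neq0$.

Use this derivative along the segment from $(\theta v,u-Y)$ to $(\theta v,u-Y-c\sigma_iv)$. By (6), the error is at most $Cc(|u-Y|+c|v|)/\theta=O(\delta c\nu)$. Therefore
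$$u^+=u^\circ-\beta c(\tfrac14+\iota r)\sigma_iv+O(\delta c\nu),$$
where $u^\circ$ does not depend on $i$.

The mean $\mathbb E_k[\sigma_I^*u^+]$ weights the possible values of $u^+$ by $(Q\sigma^*)_i/n$. These weights sum to zero, and their moduli sum to at most $2\alpha$. So the mean is $\xi v+O(\delta s\nu)$, and
$$\mathbb E_kA^+=A+\omega(1+\xi)V+O(\delta\lambda).\tag{8}$$

The increments of $A$ and $V$ are $O(\omega)$, and $\omega\lesssim\delta\sqrt\lambda$. Applying Lemma 3(c) to (7) and (8) gives $1+[A]+[V]\lesssim\delta\mathcal N$. With Steps 1 and 2, this yields $\mathcal N\lesssim\delta\mathcal N$. ∎

### 4.4 Proof of Proposition 2

**The instance.** The proximal map is now linear, so we place a fine ripple in one component. Put
$$\xi=-\delta(\delta c+\iota c^2/32),\qquad s=\delta c^2/32,\qquad\ell=\delta^2s,\qquad\varepsilon^2=\nu^2/c .$$
Then $\nu=\delta^2\ell$. Define
$$\chi(t)=\frac14\int_0^t\cos\frac{\log|t'|}\ell\,dt',\qquad\chi_2(t)=\frac1{32}\int_0^t\cos\frac{2\log|t'|}\ell\,dt' .$$
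Direct integration shows that $|\chi(t)|$ and $|\chi_2(t)|$ are at most $\ell|t|$. Also $(\chi')^2=\frac1{32}+\chi_2'$.

On $\mathbb C$, let both functions act separately on real and imaginary parts, and let $\Xi$ be a function with gradient $\chi$. Take
$$\psi_1=\tfrac12(|p|^2+|q|^2)+\delta\operatorname{Re}(pq^*)+\Xi(q+\iota p),\qquad\psi_j=\tfrac12|q|^2\quad(j\ge2).$$
The ripple term has a $\frac12$-Lipschitz gradient, so $\psi_1$ is convex and $2$-smooth.

From now on, write $(p,q)$ for $(p_1,q_1)$, and put
$$r=q+\iota p,\qquad\tilde q=q+c\chi(r)+c^2\chi_2(r),\qquad A=p+\delta\tilde q,$$
$$\mathcal N=1+[p]+\delta[q]+[V]+\frac{[u]+[\bar b]}{\delta c^2\nu}.$$

**Step 1: the second coordinate stays small.** Let $\nu'=\delta^2c^2\nu$ and $Y=u+\bar b$. The assumption $nc^3\ge\delta^{-4}$ gives $\nu/n\le c\nu'$ and $\nu\sqrt{c/n}\le\nu'$. For $i\ge2$,
$$u^+=\beta(u-cY+c\tau q_i),\qquad n(\bar b^+-\bar b)=q_i^+-q_i=u^+-\tau q_i .$$
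Thus $|q_i^+|\le|q_i|+|u|+|\bar b|$, and Lemma 3(b) gives $\tau q_i=O(\nu')$. For $i=1$, we have $u^+-u=O(c\nu)$ and $\bar b^+-\bar b=O(\nu/n)$. Consequently
$$Y^+=(1-c)Y+O(c\nu')+\mathbf 1_{i=1}O(c\nu),$$
and Lemma 3(a) gives $Y=O(\nu')$. Substituting $u=Y-\bar b$ then gives
$$\bar b^+=(1-\tfrac1n)\bar b+O(\nu'/n)+\mathbf 1_{i=1}O(\nu/n),$$
and Lemma 3(a) gives $\bar b=O(\nu')$. In both applications the initial value has modulus at most $1/n$ and contributes at most $\sqrt{n\lambda}/n\le\nu'$. So the last term of $\mathcal N$ is $\lesssim\delta\mathcal N$.

**Step 2: the velocity.** We have $a_1=p+\delta q-\iota\chi(r)=A+O(\delta s)$, and $a_j=0$ for $j\ge2$. Hence
$$V^+=V-\omega A+O(\delta\lambda)+\mathbf 1_{i=1}O(\nu^2).\tag{9}$$
Let $\Gamma=\chi(r+\iota v)-\chi(r)$. When $i=1$, the first entry moves by
$$p^+-p=v+O(\delta c^2\nu),\qquad q^+-q=-c(\delta v+\Gamma)+O(\delta c^2\nu).\tag{10}$$
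In particular, $r^+=r+\iota v-c\Gamma+O(\delta c\nu)$.

**Step 3: most steps are shorter than the local wavelength.** Let $t$ be the real or imaginary part of $r$, and let $z$ be the same part of $\iota v$. Put $W=z^2/\sqrt{z^2+\ell^2t^2}$, with $W=0$ if $z=0$. We claim that $W=O(\delta\nu)$.

Consider $\Phi(t,z)=\ell^{-1}z^2\arctan(\ell t/z)$, with $\Phi(t,0)=0$. It satisfies
$$|\Phi|\le2z^2/\ell,\qquad\partial_t\Phi=\frac{z^3}{z^2+\ell^2t^2},\qquad|\partial_z\Phi|\le4|z|/\ell .$$
Thus $\Phi(t+z,z)-\Phi(t,z)\ge W^2/3$, and
$$\Phi^+-\Phi\ge\mathbf 1_{i=1}\big(\tfrac13W^2-|z|\,|t^+-t-z|\big)-\tfrac4\ell(|v|+|v^+|)\,|v^+-v| .$$
When $i=1$, (10) gives $t^+-t-z=O(c\nu)$. By (9), $v^+-v$ is $O(\nu^2)$ when $i=1$ and $O(\nu^2/n)$ otherwise.

Take expectations and sum with the weights in (5). The left side telescopes to at most $C\lambda\nu^2\mathcal N^2/\ell$. After multiplying by $n$, we obtain
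$$[W]^2\lesssim(c+\nu/\ell)\,\nu^2\mathcal N^2\lesssim\delta^2\nu^2\mathcal N^2,$$
which is the claim.

**Step 4: averaging the ripple.** On $[t-2|z|,t+2|z|]$, both $\chi'$ and $\chi_2'$ vary by at most $CW/|z|$. In each real coordinate, therefore, $\Gamma=\chi'(t)z+O(\delta\nu)$. When $i=1$, it follows that
$$\begin{aligned}\chi(t^+)-\chi(t)&=\Gamma-c\chi'(t)^2z+O(\delta c\nu)\\&=\Gamma-\tfrac c{32}z-c\big(\chi_2(t^+)-\chi_2(t)\big)+O(\delta c\nu).\end{aligned}$$
Combine this with (10). The terms in $\Gamma$ cancel, leaving
$$\delta(\tilde q^+-\tilde q)=\xi v+O(\delta s\nu).$$
The increment of $p$ has the same accuracy, because $p^+-p=v^+-\tau p=v+O(\nu^2)$. Neither $p$ nor $\tilde q$ changes when $i\ge2$.

Thus $A$ satisfies (8), and $Z=\delta\tilde q-\xi p$ has conditional mean increment $O(\delta\lambda)$. The martingale parts of $A$, $V$ and $Z$ have norm $\lesssim\nu\mathcal N/\sqrt n\lesssim\delta\sqrt\lambda\,\mathcal N$.

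Lemma 3(c), with (9), gives $1+[A]+[V]\lesssim\delta\mathcal N$. Since $|Z_0|\lesssim\delta$, Lemma 3(a) gives $Z=O(\delta)$. Finally, $A-Z=(1+\xi)p$ and $\delta(\tilde q-q)=O(\ell)$, so $p$ and $\delta q$ are $O(\delta)$. With Step 1, this yields $\mathcal N\lesssim\delta\mathcal N$. ∎

## 5 Some intuition for the three exponents

This section is heuristic, and the proofs do not use it.

For small $\tau=\tau'$, SSNM behaves like a lightly damped oscillator. A mode with frequency $\nu$ per pass loses a fraction of about $\nu+\tau/\nu$ of its energy per cycle. The least damped mode loses about $\sqrt\tau$.

With dependent samples, each table entry also receives a displacement correlated with the step just taken. Around a closed orbit, these displacements can do net work. The same mechanism is known in mechanics as instability under circulatory forces [15].

If the relative gain per cycle is $\gamma^a$, stability requires $\gamma^a\lesssim\sqrt\tau$. With $\gamma\approx\tau^2\kappa/n$, this gives
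$$T\approx n(\kappa/n)^{2a/(4a-1)} .$$
The three exponents correspond to three values of $a$:

- An asymmetric law or a nonlinear proximal map permits $a=1$, which gives $2/3$.
- With $I=i$ and an $\ell_2$-regularizer, the first-order work is a total differential. Then $a=2$, which gives $4/7$.
- For quadratics under an exchangeable law, the work is a total differential to every order. Then $a=\infty$, which gives $1/2$.

In our examples the growth comes from this drift, and the martingale terms are negligible.

## 6 Conclusions

SSNM keeps its optimal exponent on the class of Assumption 1 exactly when its two samples are independent, and on quadratics exactly when they are exchangeable. Reusing one sample still improves on SAGA's $n+\kappa$, but the parameters must be retuned.

These are worst-case results for constant parameters. The hard instances depend on the parameters and the absolute constants are large, so we do not claim to explain the logistic regression experiment in [1]. With an $\ell_2$-regularizer, the exact order remains open for $\kappa>n^3$ and for dependent laws other than $I_k=i_k$.

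## References

1. K. Zhou. Direct acceleration of SAGA using sampled negative momentum. arXiv:1806.11048.
2. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
3. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.
4. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Mathematical Programming, 2018.
5. D. Driggs, M. J. Ehrhardt, C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. arXiv:1910.09494.
6. G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. arXiv:1711.05762.
7. K. Zhou, A. M.-C. So, J. Cheng. Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. arXiv:2005.12061.
8. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 2016.
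9. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
10. R. Kidambi, P. Netrapalli, P. Jain, S. M. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. arXiv:1803.05591.
11. M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414.
12. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
13. H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
14. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France, 1965.
15. V. V. Bolotin. *Nonconservative Problems of the Theory of Elastic Stability*. Pergamon, 1963.
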